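# Worst-case inter-cluster separation in discrete-time networks of multi-agents with periodic inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Lu and Chen showed that a zero-sum periodic signal, fed with distinct gains to the $K$ clusters of an averaging network, generically separates the clusters when the inter-cluster common influence is static. We determine how many distinct limiting trajectories such an input can guarantee for *all* networks satisfying their synchronization conditions and all initial states. For static common influence, the best input of period $T$ guarantees exactly $\min\{K,T\}$. If the common influence may switch among $m\ge2$ matrices, the number is $\min\{K,\sqrt{T/(m-1)}\}$, up to an additive error of at most 12. The least period that guarantees full separation is therefore $K$ in the static case and $(m-1)K^2+O(mK)$ under switching. The switching counterexamples have a fixed directed graph with a spanning tree, bounded solutions, and nonzero influence weights at least $(2KT)^{-20}$. Their clusters merge from every initial state. We also show that, for $m\ge2$ and $K\ge5$, the least number of signal values that can guarantee separation is exactly $m+1$.

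**Index Terms:** Cluster consensus, multi-agent system, inter-cluster separation, switched linear system, lower bound.

## I. Introduction

In many multi-agent systems the agents should agree within prescribed clusters while the clusters stay apart. Averaging promotes agreement both within and between clusters, so a second mechanism is needed for separation. Han, Lu and Chen [1] use external inputs. For clusters $\mathcal C_1,\dots,\mathcal C_K$ and stochastic matrices $A(t)$, their model is

$$x_i(t+1)=\sum_{j=1}^nA_{ij}(t)x_j(t)+\alpha_pu(t),\qquad i\in\mathcal C_p, \tag{1}$$

where the gains $\alpha_1,\dots,\alpha_K$ are distinct. Cluster consensus requires three properties:

1. boundedness of $x(t)$;
2. *intra-cluster synchronization*: $x_i(t)-x_j(t)\to0$ for $i,j$ in the same cluster;
3. *inter-cluster separation*: $\limsup_t|x_i(t)-x_j(t)|>0$ for $i,j$ in different clusters.

The synchronization theorem of [1] holds for all admissible weights and lets the influence between clusters vary in time. The separation theorems, Theorems 2 and 4 of [1], require static influence and hold only for almost all parameters. They allow any period, including $T=2$. A designer who does not know the weights needs a single input that works for all of them. We ask when such an input exists, and what remains when the influence switches.

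**Related Works.** The synchronization part of [1] has been sharpened to necessary and sufficient conditions by Shang [3], and by Liu and Wong [4] for general linear agents. Xia and Cao [5] study clustering caused by different self-dynamics, delays or negative couplings. The closest work on separation by inputs is the continuous-time paper [2]. It allows time-varying influence, but its general theorem assumes that the forced response of the cluster-level system is already separated. That assumption is checked, for almost all gains, when the influence is static up to a scalar factor. We know of no earlier bound on the period needed for separation in every network.

Several ideas used below come from elsewhere. Counting spectral lines is classical in persistent excitation [6]; see [7] for excitation of switched systems. Counting parameters to obtain universal experiments is due to Sontag [8]. The merging of differently forced clusters is a form of zero dynamics. The security literature [9], [10] seeks an invisible input for a given network, whereas here the input is given and a stochastic network must be built to hide it. Our constructions also use the polytope viewpoint of positive realization [11] and the ratchet effect, in which periodic modulation turns zero-mean forcing into drift [12].

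**Our Contributions.**

1. For static influence, one explicit signal of period $T\ge K$ removes the word "generic" from the separation theorems of [1]. For $T<K$, whatever the gains, one positive matrix leaves at most $T$ distinct trajectories for all zero-sum signals of period $T$ (Theorem 1).
2. Our main result is a counterexample for switching influence. Against every zero-sum input of period $T$, a network with $m\ge2$ influence matrices leaves at most $\sqrt{T/(m-1)}+12$ distinct trajectories (Theorem 3). This is optimal up to the additive constant (Theorem 2). The resulting lower bound on the period for full separation also holds when every cluster has its own zero-sum periodic signal.
3. For $m\ge2$ and $K\ge5$, no signal with $m$ values guarantees separation against $m$ matrices, while some signal with $m+1$ values does (Theorem 4).

Section II gives definitions and two lemmas. Sections III and IV treat static and switching influence. Section V gives examples, and Section VI concludes. An interpolation lemma is proved in the Appendix.

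## II. Preliminaries

We write $\mathbf 1$ for the all-ones vector and $e_j$ for the coordinate vectors. Throughout, $K,T\ge2$, the gains are distinct, and the cluster sizes are fixed but arbitrary.

**Definition 1.** A sequence of stochastic matrices $A(t)$ is an *admissible network* if the following hold.

1. All diagonal entries and all nonzero entries exceed a common positive constant.
2. For $i\in\mathcal C_p$, the sum $B_{pq}(t)=\sum_{j\in\mathcal C_q}A_{ij}(t)$ is independent of $i$ (*inter-cluster common influence*). The zero pattern of $B(t)$ is independent of $t$.
3. In the union graph over each time window of some fixed length, every cluster has a vertex, not necessarily in that cluster, with paths to all its members (*cluster spanning trees*).

It is an *$m$-mode network* if $B(t)=B_{\sigma(t)}$ for some matrices $B_0,\dots,B_{m-1}$ and an arbitrary switching signal $\sigma$.

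Theorem 3 of [1] states that every solution of (1) on an admissible network synchronizes within clusters. One-mode networks are those with static common influence; their matrices $A(t)$ may still vary.

**Definition 2.** A *$T$-input* is a pair $(\alpha,u)$ with $u(t+T)=u(t)$ and $\sum_{t=0}^{T-1}u(t)=0$. The *groups* of a solution are the classes of agents under the relation $x_i(t)-x_j(t)\to0$. We put

$$N_m(K,T)=\max_{T\text{-inputs}}\ \ \min_{m\text{-mode networks},\ x(0)}\ \#\{\text{groups}\}.$$

Each group is a union of clusters, so separation means that there are $K$ groups. We construct our examples at the level of clusters:

$$y(t+1)=B_{\sigma(t)}y(t)+\alpha u(t),\qquad y(t)\in\mathbb R^K. \tag{2}$$

**Lemma 1.** *Let $B_0,\dots,B_{m-1}$ be stochastic matrices with positive diagonals and a common zero pattern. Then $A_{ij}(t)=[B_{\sigma(t)}]_{pq}/\#\mathcal C_q$, for $i\in\mathcal C_p$ and $j\in\mathcal C_q$, defines an $m$-mode network. Its cluster means satisfy (2), and for $t\ge1$ each agent equals the mean of its cluster.*

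*Proof.* Each cluster induces a complete graph, and its agents have identical rows and inputs. ∎

The next lemma shows that if clusters merge, a small switched linear system generates the signal.

**Lemma 2.** *Suppose that a solution on an $m$-mode network has $k<K$ groups, and let $r=k-1$. There are vectors $\xi(t)\in\mathbb R^r$, matrices $M_s$ and row vectors $\ell_s$, $0\le s<m$, such that*

$$u(t)=\ell_{\sigma(t)}\xi(t)+o(1),\qquad \xi(t+1)=M_{\sigma(t)}\xi(t)+o(1). \tag{3}$$

*If $u$ is $T$-periodic, there are also modes $s_0,\dots,s_{T-1}$ and $\xi^0\in\mathbb R^r$ such that*

$$u(t)=\ell_{s_t}M_{s_{t-1}}\cdots M_{s_0}\xi^0,\qquad 0\le t<T. \tag{4}$$

*Proof.* Let $y_p$ be the state of one agent of $\mathcal C_p$. By intra-cluster synchronization, (2) holds up to $o(1)$. Choose clusters $q_0,\dots,q_r$, one from each group, and put $\xi_a=y_{q_a}-y_{q_0}$. Then $y=y_{q_0}\mathbf 1+P\xi+o(1)$ for a constant matrix $P$. Hence, for all $p,q$,

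$$y_p(t+1)-y_q(t+1)=(e_p-e_q)^\top B_{\sigma(t)}P\xi(t)+(\alpha_p-\alpha_q)u(t)+o(1).$$

Taking $p\ne q$ in the same group gives the first relation in (3). Taking $(p,q)=(q_a,q_0)$ and substituting for $u(t)$ gives the second.

Some word $s_0\cdots s_{T-1}$ occurs on infinitely many windows $[lT,lT+T)$. Let $\mathcal O$ be the linear map sending $\xi^0$ to the right-hand sides of (4). Along these windows, (3) gives $(u(0),\dots,u(T-1))^\top=\mathcal O\xi(lT)+o(1)$. The range of $\mathcal O$ is closed, so (4) follows. ∎

## III. Inter-cluster separation with static common influence

**Theorem 1.** *We have $N_1(K,T)=\min\{K,T\}$. More precisely:*

*(a) If $u$ repeats the block $(1,-1,0,\dots,0)$ of length $T$, then for every $\alpha$, every solution on every one-mode network has at least $\min\{K,T\}$ groups.*

*(b) If $K>T$, then for every $\alpha$ there is a stochastic matrix $B$ with all entries positive such that, for every zero-sum $T$-periodic $u$, every solution of (2) has at most $T$ groups.*

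*Proof.* (a) Suppose there are $k<K$ groups. Let $c(z)=\sum_jc_jz^j$ be the characteristic polynomial of the matrix $M_0$ in Lemma 2. By (3) and the Cayley–Hamilton theorem, $\sum_jc_ju(t+j)\to0$. This sequence is periodic, so it vanishes. Taking Fourier coefficients gives $c(\omega)(1-\omega^{-1})=0$ whenever $\omega^T=1$. Thus $k-1=\deg c\ge T-1$.

(b) Number the clusters so that $\alpha_1<\dots<\alpha_K$. We shall merge the clusters $f\ge T$.

Since $u$ has zero sum, there is a $T$-periodic $U$ with $U(t+1)-U(t)=u(t)$. The algebra $\mathbb R[w]/(w^T-1)$ acts on $T$-periodic sequences, with $w$ the unit delay. For elements $Y_p$ of this algebra, $y_p=Y_pU$ solves (2) provided that

$$\sum_qB_{pq}Y_q=Z_p,\qquad\text{where } Z_p=w^{-1}\big(Y_p-\alpha_p(1-w)\big). \tag{5}$$

For a large real $R$, put $Y_f=Y_0=R$ for $f\ge T$, and

$$Y_j=wY_{j-1}+\alpha_j(1-w)=Rw^j+(1-w)\sum_{k=0}^{j-1}\alpha_{j-k}w^k,\qquad 1\le j<T.$$

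As $R\to\infty$, we have $Y_j/R\to w^j$. So $Y_0,\dots,Y_{T-1}$ are the vertices of a full-dimensional simplex in the hyperplane of elements with coefficient sum $R$.

For $f\ge T$, the element $Z_f=\alpha_f+(R-\alpha_f)w^{T-1}$ lies in this hyperplane, and $Z_f-Y_{T-1}$ does not depend on $R$. The constant coefficient of this difference is $\alpha_f-\alpha_{T-1}>0$. For $1\le k\le T-2$, its coefficient of $w^k$ is $\alpha_{T-k}-\alpha_{T-k-1}>0$.

Write $Z_f-Y_{T-1}=\sum_{k=0}^{T-1}b_kY_k$. Then $Rb_k$ tends to the coefficient of $w^k$. For large $R$, the barycentric coordinates $b_0,\dots,b_{T-2},1+b_{T-1}$ of each $Z_f$ are therefore positive.

Fix such an $R$, and let $G$ be the centroid of the simplex. For small $\eta>0$, keep $Y_0$ and redefine

$$Y_j=w\big((1-\eta)Y_{j-1}+\eta G\big)+\alpha_j(1-w),\qquad 1\le j<T.$$

The vertices move continuously within the hyperplane, so $G$ and the unchanged points $Z_f$ remain interior. Now $Z_j=(1-\eta)Y_{j-1}+\eta G$ is interior as well.

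Let row $p$ of $B$ consist of the barycentric coordinates of $Z_p$, with the weight of $Y_0$ shared equally among the columns $f\ge T$. Then $B$ is positive, stochastic and independent of $u$, and (5) holds. The solution $y_p=Y_pU$ has at most $T$ groups. Every other solution differs from it by a term $B^tv$, which tends to a multiple of $\mathbf 1$. ∎

**Remark 1.** Theorem 4 of [1] gives boundedness on one-mode networks. For $T\ge K$, the signal in (a) thus yields cluster consensus with no exceptional weights, gains or initial states.

## IV. Inter-cluster separation with switching common influence

In this section $m\ge2$.

### A. Inputs that work for every network

**Theorem 2.** *Let $(\alpha,u)$ be a $T$-input whose samples $u(1),\dots,u(T-1)$ are algebraically independent over $\mathbb Q$, as almost all choices are. If a solution on an $m$-mode network has $k<K$ groups, then*

$$T\le(m-1)(k-1)^2+(m+1)(k-1)+1.$$

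*Proof.* Use (4) and put $\xi^{t+1}=M_{s_t}\xi^t$. Since $u\ne0$, we have $\xi^0\ne0$. Let $r'\le k-1$ be the dimension of the span of $\xi^0,\dots,\xi^T$. As its basis, select each $\xi^t$ that is outside the span of its predecessors.

Let $\mathbb F_t$ be the field generated by $u(0),\dots,u(t-1)$ and the coordinates of $\xi^0,\dots,\xi^t$ in this basis. Then $\mathbb F_0=\mathbb Q$. Call $t<T$ *fresh* if $\xi^t$ is outside the span of $\{\xi^\tau:\tau<t,\ s_\tau=s_t\}$. There are at most $mr'$ fresh times.

If $t$ is not fresh, then $\xi^t=\sum c_\tau\xi^\tau$ over these $\tau$. The $c_\tau$ can be taken in $\mathbb F_t$, since they solve a linear system over that field. Hence $u(t)=\sum c_\tau u(\tau)$ and $\xi^{t+1}=\sum c_\tau\xi^{\tau+1}$. So $\mathbb F_{t+1}=\mathbb F_t$, and $\xi^{t+1}$ is not selected.

At a fresh time, the transcendence degree grows by at most $r'+1$. It grows by at most 1 when $\xi^{t+1}$ is selected, which happens $r'-1$ times. Therefore

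$$T-1\le mr'(r'+1)-r'(r'-1)=(m-1)r'^2+(m+1)r'.\qquad∎$$

### B. A counterexample for every input

Theorem 2 uses stochasticity only to reach (4), and then counts parameters. We now show that stochastic networks attain this count to leading order, against every input.

The construction has three parts. A *pump* of two clusters turns the zero-sum input into a large difference from a leader. This difference drives a *register*, whose weights store the $T$ samples of the signal. The remaining clusters, the *followers*, read the register and use it to cancel the differences between their inputs.

The register is supplied by the following lemma. Index the coordinates of $\mathbb R^{d+2}$ by $\mathbb Z_d\cup\{*,\diamond\}$. For $j_0\in\mathbb Z_d$, define $S$ by

$$Se_j=e_{j+1}\quad(j\in\mathbb Z_d),\qquad Se_*=e_*,\qquad Se_\diamond=e_{j_0}.$$

**Lemma 3.** *Let $h\ge1$ be an integer, $d=h+5$, $K\ge d+7$ and $3\le T\le(m-1)hd$. Put $Q=KT$ and $\lambda=Q^{-6/T}$. There are $j_0\in\mathbb Z_d$ and a $T$-periodic signal $\sigma$ with values in $\{0,\dots,m-1\}$ having the following properties.*

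*(i) Both $\sigma(t)$ and $\sigma(t+1)$ are nonzero if and only if $t\equiv-1\pmod T$.*

*(ii) Let $|\Lambda|\ge Q^{14}$, and let $g(t)\in\mathbb R^{d+2}$ and $v(t)\in\mathbb R$ be $T$-periodic, with $\|g(t)\|_\infty\le1$ and $|v(t)|\le8Q$. There are matrices $M_s$ and row vectors $\ell_s$ such that*

$$z(t+1)=\lambda M_{\sigma(t)}z(t)+\Lambda\,1_{\{t\equiv-1\ (\mathrm{mod}\ T)\}}\,e_\diamond+g(t) \tag{6}$$

*has a unique $T$-periodic solution, and this solution satisfies $\ell_{\sigma(t)}z(t)=v(t)$ for all $t$.*

*(iii) In (ii), row $\diamond$ of each $M_s$ is zero. The absolute values of the entries of $M_s-S$ sum to at most $Q^{-3}$, and those of $\ell_s$ sum to at most 2.*

The proof is in the Appendix.

**Theorem 3.** *Let $h\ge1$ be an integer, $T\le(m-1)h(h+5)$ and $K\ge h+12$. For every $T$-input there is an $m$-mode network such that:*

1. *its graph is fixed and has a spanning tree, and its switching is periodic;*
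2. *every nonzero entry of $B(t)$ is at least $(2KT)^{-20}$;*
3. *every solution is bounded and has at most $h+11$ groups.*

*If the terms $\alpha_pu(t)$ are replaced by arbitrary zero-sum $T$-periodic signals $I_p(t)$, the same holds with $K-1$ in place of $h+11$.*

*Proof.* We write $I_p(t)$ for the inputs in both cases. If $T=2$, regard them as 4-periodic, which the hypothesis on $T$ permits. It then suffices to treat $T\ge3$ with the weight bound $(KT)^{-20}$.

If all the $I_p$ coincide, take $B=\mathbf 1\mathbf 1^\top/K$. Otherwise, rescale so that $\max_{p,q,t}|I_p(t)-I_q(t)|=1$. Shift the origin of time and choose clusters $p_1,p_2$ so that $\beta=I_{p_1}-I_{p_2}$ satisfies $|\beta(-2)|=1$.

*Step 1: the network.* Take $d,Q,\lambda,\sigma$ from Lemma 3, and note that $K\ge13$ and $Q\ge39$. Put $\rho=1/(8Q)$ and $\varepsilon=Q^{-20}$.

Besides $p_1$ and $p_2$, choose a leader $p_0$, a trigger $p_3$, and $d+1$ register clusters labelled by $\mathbb Z_d\cup\{*\}$. The other $K-d-5\ge2$ clusters are the followers. Fix a follower $f_0$.

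- For a $T$-input, let $f_1$ be a follower maximizing $|\alpha_f-\alpha_{f_0}|$, and put $\gamma_f=(\alpha_f-\alpha_{f_0})/(\alpha_{f_1}-\alpha_{f_0})$.
- For general signals, take any follower $f_1\ne f_0$, and put $\gamma_{f_1}=1$ and $\gamma_f=0$ otherwise.

In mode $s$, let $\chi=1$ if $s\ne0$ and $\chi=0$ if $s=0$. Define the following linear forms in $y$:

$$D=y_{p_1}-y_{p_2},\qquad H=\tfrac12(y_{p_1}+y_{p_2})-y_{p_0},\qquad \phi=\lambda y_{f_0}+\frac{1-\lambda}{K}\sum_qy_q,$$

$$z_i=y_i-y_{f_0}\quad(i\in\mathbb Z_d\cup\{*\}),\qquad z_\diamond=\rho\chi\,(y_{p_3}-y_{f_0}).$$

Let $\kappa\in\{1,-1\}$, and let $M_s,\ell_s$ satisfy Lemma 3(iii). They will be chosen in Steps 3 and 4. Define $B_s$ by

$$\begin{aligned}
(B_sy)_{p_0}&=y_{p_0},\\
(B_sy)_{p_1}&=y_{p_0}+(1-\varepsilon)H+\tfrac{1+\kappa}{8}\chi D,\\
(B_sy)_{p_2}&=y_{p_0}+(1-\varepsilon)H+\tfrac{1-\kappa}{8}\chi D,\\
(B_sy)_{p_3}&=\phi+\rho\chi H,\\
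(B_sy)_i&=\phi+\lambda(M_sz)_i&&\text{for register clusters }i,\\
(B_sy)_f&=\phi-\rho\gamma_f\,\ell_sz&&\text{for followers }f.
\end{aligned}$$

*Step 2: admissibility and boundedness.* The forms $D,H,z$ vanish on $\mathbf 1$, so all row sums equal 1. Rows $p_1$ and $p_2$ put weight $\varepsilon$ on $p_0$, at least $1/8$ on each of $p_1$ and $p_2$, and zero elsewhere.

Since $1-\lambda\ge(1-\lambda^T)/T\ge1/(2T)$, the averaging term of $\phi$ gives every cluster weight at least $4\rho$. In a register row, $(Sz)_i$ equals $z_{i'}$, plus $z_\diamond$ if $i=j_0$. Here $i'=i-1$ for $i\in\mathbb Z_d$, and $i'=*$ for $i=*$. The terms $\lambda y_{f_0}+\lambda z_{i'}$ combine to $\lambda y_{i'}$. By Lemma 3(iii) and $Q^{-3}\le\rho$, the remaining terms of a trigger, register or follower row change each weight by at most $2\rho$. All entries of these rows are thus at least $2\rho$.

So Lemma 1 applies, and assertions 1 and 2 hold.

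Every row gives the leader weight at least $\varepsilon$. The differences $y_q-y_{p_0}$ therefore obey a periodic affine system whose matrices have $\infty$-norm at most $1-\varepsilon$. From every initial state they converge to its unique $T$-periodic solution. Also, $y_{p_0}$ is periodic because its input has zero sum. Thus all solutions are bounded, and it remains to count the groups of a periodic solution.

*Step 3: the pump.* Along a periodic solution,

$$D(t+1)=\tfrac\kappa4\chi(t)D(t)+\beta(t),\qquad H(t+1)=(1-\varepsilon)H(t)+\psi(t),$$

where $\psi=\frac18\chi D+\frac12(I_{p_1}+I_{p_2})-I_{p_0}$. These equations determine $D$ and $H$ independently of $M_s$ and $\ell_s$. They give $|D|\le4/3$, $|\psi|\le2$ and $|H|\le2/\varepsilon$, and hence $|H(t+1)-H(t)|\le4$.

Let $\Gamma$ be the sum of $\psi$ over a period. By Lemma 3(i), $\chi(t)\chi(t-1)$ is nonzero only for $t\equiv0$. Also $\chi(-2)=0$, so $D(-1)=\beta(-2)$. Since the inputs have zero sum,

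$$8\Gamma=\sum_{t=0}^{T-1}\chi(t)D(t)=\sum_{t=0}^{T-1}\chi(t)\beta(t-1)+\frac\kappa4\beta(-2).$$

The last sum does not depend on $\kappa$, so one choice of $\kappa$ gives $|\Gamma|\ge1/32$. Fix this choice. The mean of $H$ over a period is $\Gamma/(\varepsilon T)$, and therefore

$$|H(-1)|\ge\frac{Q^{20}}{32T}-4T\ge Q^{18}.$$

*Step 4: cancellation.* Since $\gamma_{f_0}=0$, the definitions give

$$z_i(t+1)=\lambda\big(M_{\sigma(t)}z(t)\big)_i+I_i(t)-I_{f_0}(t),\qquad i\ne\diamond,$$

$$z_\diamond(t+1)=\rho^2\chi(t+1)\chi(t)H(t)+\rho\chi(t+1)\big(I_{p_3}(t)-I_{f_0}(t)\big).$$

This is (6) with $\Lambda=\rho^2H(-1)$. We have $|\Lambda|\ge Q^{16}/64\ge Q^{14}$ and $\|g(t)\|_\infty\le1$. Neither $\Lambda$ nor $g$ depends on $M_s$ or $\ell_s$.

Choose $M_s$ and $\ell_s$ by Lemma 3(ii), with $v=(I_{f_1}-I_{f_0})/\rho$. For every follower $f$,

$$y_f(t+1)-y_{f_0}(t+1)=I_f(t)-I_{f_0}(t)-\gamma_f\big(I_{f_1}(t)-I_{f_0}(t)\big).$$

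This vanishes for $f=f_1$, leaving at most $K-1$ groups. For a $T$-input it vanishes for every follower, leaving at most $d+6=h+11$ groups. ∎

**Corollary 1.** *For all $m,K,T\ge2$,*

$$\min\Big\{K,\sqrt{\tfrac{T}{m-1}}-\tfrac12\Big\}\le N_m(K,T)\le\min\Big\{K,\sqrt{\tfrac{T}{m-1}}+12\Big\}.$$

*For $K\ge13$, the least period $T^*$ with $N_m(K,T^*)=K$ satisfies*

$$(m-1)(K-12)(K-7)<T^*\le(m-1)(K-2)^2+(m+1)(K-2)+2.$$

*Proof.* Since $m+1\le3(m-1)$, the bound in Theorem 2 is at most $(m-1)(k+\frac12)^2$. This gives the lower bound on $N_m$.

For the upper bound, take $h=\max\{1,\lfloor\sqrt{T/(m-1)}\rfloor\}$. Then $T/(m-1)<(h+1)^2\le h(h+5)$, so either $K\le h+11$ or Theorem 3 applies.

The bounds on $T^*$ follow from Theorem 3 with $h=K-12$ and Theorem 2 with $k\le K-1$. ∎

**Remark 2.** If the number of influence matrices is unrestricted, we may take $h=1$. No zero-sum periodic signal in (1) then guarantees more than 12 groups, however large $K$ and $T$ are.

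**Remark 3.** For $m\ge2$, our positive results concern separation only, and this is unavoidable. Take $K\ge3$ and any $T$-input with $u\ne0$, doubling the period if $T=2$. Use rows $p_0,p_1,p_2$ above with $\varepsilon=0$ and the periodic word $1\,0^{T-2}\,1$, and isolate the other clusters. The computation in Step 3 shows that, with $D$ periodic, $H$ changes by $\Gamma\ne0$ in each period. This two-mode network has an unbounded solution.

### C. Signals with few values

The signals in Theorem 2 take many different values. With a longer period, $m+1$ values suffice.

**Theorem 4.** *Let $K\ge5$.*

*(a) If $u$ takes at most $m$ values, whether or not it is periodic, then for every $\alpha$ some solution on some $m$-mode network has at most four groups.*

*(b) Let $T$ be even with $T>m(mK^2+1)\log_2(4mT^2)$. There is a zero-sum $T$-periodic $u$ with values in $V=\{-m,-m+2,\dots,m\}$ such that, for every $\alpha$, every solution on every $m$-mode network has $K$ groups.*

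*Proof.* (a) Write $u(t)=u_{\sigma(t)}$. Choose a nonzero row vector $\zeta$ supported on $\{1,2,3\}$ with $\zeta\mathbf 1=\zeta\alpha=0$. Let the first three rows of $B_s$ be those of the identity, and let row $f\ge4$ be $\mathbf 1^\top/K-\alpha_fu_s\zeta$. The latter rows are positive when $\zeta$ is small, so Lemma 1 applies.

The quantity $\zeta y(t)$ is constant. If $\zeta y(0)=1$, then $y_f(t+1)=\mathbf 1^\top y(t)/K$ for all $f\ge4$.

(b) We use the following theorem of Rónyai, Babai and Ganapathy [13]. For a finite family of polynomials in $\nu$ variables whose degrees sum to $\Delta$, the number of zero patterns is at most $\binom{\Delta+\nu}{\nu}\le(\Delta+1)^\nu$. A zero pattern records which of the polynomials vanish at a point.

A signal that fails to separate has the form (4) in dimension $K-2$, after padding with zeros. Fix the word $s_0\cdots s_{T-1}$. The right-hand sides $P_t$ of (4) are polynomials of degree at most $T+1$ in at most $mK^2$ variables. A $V$-valued signal of this form is determined by the zero pattern of the family $\{P_t-a:0\le t<T,\ a\in V\}$, for which $\Delta+1\le4mT^2$. So at most $m^T(4mT^2)^{mK^2}$ signals in $V^T$ fail.

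The sum of $T/2$ elements of $V$ takes at most $mT/2+1$ values, with a symmetric distribution. By Cauchy–Schwarz, at least $(m+1)^T/(4mT^2)$ elements of $V^T$ have sum zero. Since

$$(1+1/m)^T\ge2^{T/m}>(4mT^2)^{mK^2+1},$$

one of them does not fail. ∎

## V. Numerical Examples

**A. Static influence.** The simulations in [1] use three clusters and $u(t)=(-1)^t$. By Theorem 1, no gains make this signal work for all weights. For instance, take

$$\alpha=\begin{bmatrix}0\\1\\2\end{bmatrix},\qquad B=\frac18\begin{bmatrix}2&3&3\\6&1&1\\2&3&3\end{bmatrix}.$$

Then $y(t)=\frac{(-1)^t}{4}(3,-5,-5)^\top$ solves (2). Since $B$ is positive, clusters 2 and 3 merge from every initial state.

**B. Switching influence.** Let $K=100$. Period 100 is enough to separate all clusters in every one-mode network. With two modes, Theorem 3 with $h=8$ gives, for every 100-input, a network with at most 19 groups. The least period that guarantees all 100 groups then lies between 8185 and 9900.

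## VI. Conclusions

Generic separation by a zero-sum periodic input can be strengthened to separation for all admissible weights, but only with a long enough period. The threshold is exactly $K$ for static common influence and $(m-1)K^2+O(mK)$ for $m\ge2$ influence matrices. Below the threshold, we determined the guaranteed number of groups exactly in the first case and up to an additive constant in the second. The exact switching threshold remains open. So does the case of symmetric weights, since our counterexamples use asymmetric ones.

## Appendix

**Proof of Lemma 3.** A large *pointer* travels around the ring $\mathbb Z_d$. About once per revolution, a nonzero mode uses the pointer's position to select a matrix column, which loads the next block of outputs. A nonzero mode is also used whenever the pointer reaches the output cell, so that the pointer itself is never read.

*Step 1: the switching signal.* Consider the words of length $d$

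$$1\,0^{j-1}\,s\,0^{d-1-j},\qquad 1\le s\le m-1,\quad 2\le j\le d-4.$$

List them as $W_1,\dots,W_{(m-1)h}$ in lexicographic order of $(s,j)$. Each ends in at least three zeros.

Write $T-2=a'+J'd$ with $1\le a'\le d$, and put

$$(a,J,b)=\begin{cases}(a',\,J',\,0)&\text{if }a'\le d-2,\\(1,\,J'+1,\,d+1-a')&\text{otherwise.}\end{cases}$$

Then $T-2=a+Jd-b$, with $1\le a\le d-2$, $0\le b\le2$ and $J\le(m-1)h$. Define $\sigma(0)\cdots\sigma(T-1)$ by taking $1\,0^aW_1\cdots W_J$, deleting its last $b$ zeros, and appending a 1. No two nonzero letters are adjacent within this word, so its periodic extension satisfies (i).

Classify the times $0,\dots,T-1$ as follows.

- The *loads* are time 0 and the position of the letter $s$ in each $W_i$.
- The *markers* are time $T-1$ and the first position of each $W_i$.
- The remaining times, where $\sigma=0$, are *plain*.

The *block* of a load consists of the times after it and before the next load, or up to $T-1$ for the last load.

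Put $\pi(0)=\diamond$ and $\pi(t)=t-a-1\bmod d$ for $1\le t<T$. With $j_0=\pi(1)$, we have $S^te_\diamond=e_{\pi(t)}$. Three facts follow.

- **(F1)** At plain times, $\pi(t)\ne0$.
- **(F2)** The pair $(\sigma(\tau),\pi(\tau))$ of a load $\tau$ occurs at no other time in the period. Indeed, loads have the distinct pairs $(1,\diamond)$ and $(s,j)$ with $2\le j\le d-4$, while markers have $\pi\in\{0,-1,-2\}$.
- **(F3)** Each block has at most $d$ times and at most one marker. Indeed, the first block has at most $a+2$ times, later consecutive loads are at most $d+1$ apart, and the block of the load in $W_J$ has at most $d-2$ times.

*Step 2: one parameter for each time.* Let $\delta=Q^{-4}$, and let $\theta\in\mathbb R^T$ satisfy $\|\theta\|_\infty\le\delta$. Start from $M_s=S$ for all $s$, $\ell_0=e_0^\top$, and $\ell_s=e_*^\top$ for $s\ne0$. For each load $\tau$, make the following changes:

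- add $\theta_\tau$ to entry $\pi(\tau)$ of $\ell_{\sigma(\tau)}$;
- for each plain $t$ in its block, add $\theta_te_{(\tau+1-t)\bmod d}$ to column $\pi(\tau)$ of $M_{\sigma(\tau)}$;
- for a marker $t$ in its block, add $\theta_te_*$ to the same column.

Since $T\delta\le Q^{-3}$, property (iii) holds.

Put $\Phi_t=M_{\sigma(t-1)}\cdots M_{\sigma(0)}$ and $O_t(\theta)=\ell_{\sigma(t)}\Phi_te_\diamond$. By (F1), $O_t(0)=0$ for $0\le t<T$. Let $L\theta$ be the linear part of $(O_0,\dots,O_{T-1})$ in $\theta$.

By (F2), the added entries act on the unperturbed state $e_{\pi(t)}$ only at their own loads. Under $S$, the vector added for a plain time $t'$ is in cell 0 exactly at the later times congruent to $t'$ modulo $d$. With (F3), this gives

$$(L\theta)_t=\begin{cases}\displaystyle\theta_t+\sum_{t'<t\text{ plain},\ t'\equiv t\ (\mathrm{mod}\ d)}\theta_{t'}&\text{if }t\text{ is plain},\\[3ex] \displaystyle\theta_t+\sum_{t'<t\text{ marker}}\theta_{t'}&\text{otherwise.}\end{cases}$$

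In each case the sum is empty or equals $(L\theta)_{t^-}$, where $t^-$ is its largest index. Hence $L$ is invertible and $\|L^{-1}\|_\infty\le2$.

Use the $\ell^1$ norm on $\mathbb R^{d+2}$. Each $O_t$ is a product of at most $T$ factors applied to $e_\diamond$. Each factor is an unperturbed map of norm 1 plus a perturbation of norm at most $T\delta$. Therefore

$$|O_t(\theta)-(L\theta)_t|\le(1+T\delta)^T-1-T^2\delta\le T^4\delta^2=K^{-4}\delta. \tag{7}$$

Also, each $\ell_s$ and each product of at most $T$ of the matrices $M_s$ has norm at most 2.

*Step 3: exact interpolation.* Put $\mu=\lambda^T=Q^{-6}$. Since $\|g(t)\|_1\le K$, solutions of (6) satisfy

$$z(t)=\lambda^t\Phi_tz(0)+G_t\quad(0\le t<T),\qquad z(T)=\mu\Phi_Tz(0)+\Lambda e_\diamond+G_T,$$

where $G_t$ is independent of $z(0)$ and $\|G_t\|_1\le2Q$.

As $\|\mu\Phi_T\|_1\le2\mu\le1/2$, the equation $z(T)=z(0)$ has a unique solution. It depends continuously on $\theta$ and satisfies

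$$\|z(0)-\Lambda e_\diamond\|_1\le4\mu|\Lambda|+4Q.$$

For this periodic solution, define

$$\Psi_t(\theta)=\frac{\ell_{\sigma(t)}z(t)-v(t)}{\Lambda\lambda^t},\qquad 0\le t<T.$$

Since $\lambda^t\ge\mu$ and $|\Lambda|\ge Q^{14}$,

$$|\Psi_t(\theta)-O_t(\theta)|\le16\mu+\frac{16Q}{|\Lambda|}+\frac{4Q+8Q}{\mu|\Lambda|}\le16Q^{-6}+28Q^{-7}.$$

Together with (7), $K\ge13$ and $Q\ge39$, this gives $\|\Psi(\theta)-L\theta\|_\infty\le\delta/2$.

The continuous map $\theta\mapsto\theta-L^{-1}\Psi(\theta)$ therefore sends the cube $[-\delta,\delta]^T$ into itself. By Brouwer's theorem it has a fixed point. At that point $\Psi(\theta)=0$, which proves (ii). ∎

## References

[1] Y. Han, W. Lu and T. Chen, Cluster consensus in discrete-time networks of multiagents with inter-cluster nonidentical inputs. *IEEE Trans. Neural Netw. Learn. Syst.*, 24 (2013), pp. 566–578. arXiv:1201.2803.

[2] Y. Han, W. Lu and T. Chen, Achieving cluster consensus in continuous-time networks of multi-agents with inter-cluster non-identical inputs. *IEEE Trans. Autom. Control*, 60 (2015), pp. 793–798.

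[3] Y. Shang, A combinatorial necessary and sufficient condition for cluster consensus. *Neurocomputing*, 216 (2016), pp. 611–616.

[4] Z. Liu and W. S. Wong, Group consensus of linear multi-agent systems under nonnegative directed graphs. arXiv:2102.02118.

[5] W. Xia and M. Cao, Clustering in diffusively coupled networks. *Automatica*, 47 (2011), pp. 2395–2405.

[6] S. Boyd and S. S. Sastry, Necessary and sufficient conditions for parameter convergence in adaptive control. *Automatica*, 22 (1986), pp. 629–639.

[7] M. Petreczky and L. Bako, On the notion of persistence of excitation for linear switched systems. arXiv:1103.1349.

[8] E. D. Sontag, For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, 12 (2002), pp. 553–583.

[9] F. Pasqualetti, A. Bicchi and F. Bullo, Consensus computation in unreliable networks: A system theoretic approach. *IEEE Trans. Autom. Control*, 57 (2012), pp. 90–104.

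[10] Y. Mao, E. Akyol and Z. Zhang, Strategic topology switching for security, Part II: Detection and switching topologies. arXiv:1711.11181.

[11] L. Benvenuti and L. Farina, A tutorial on the positive realization problem. *IEEE Trans. Autom. Control*, 49 (2004), pp. 651–664.

[12] P. Reimann, Brownian motors: noisy transport far from equilibrium. *Phys. Rep.*, 361 (2002), pp. 57–265.

[13] L. Rónyai, L. Babai and M. K. Ganapathy, On the number of zero-patterns of a sequence of polynomials. *J. Amer. Math. Soc.*, 14 (2001), pp. 717–735.
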